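# Minimax Bounds for Learning with Convex Side Knowledge: How Many Labels Is a Constraint Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning a linear model when, besides labeled data, an expert reports a convex set that contains the labels of some unlabeled examples. Earlier work bounds the complexity of the constrained hypothesis space. For Gaussian features, we determine the sample complexity itself, up to universal constants in the sample size and the accuracy. At accuracy $\epsilon$, a report is worth as many noiseless labels as the mean squared distance, in units of $\epsilon$, from a random $\epsilon$-perturbation of the true labels to the reported set. Learning becomes possible when this number, plus the contribution of the labeled data, reaches the local entropy of the class. The reported shape can be any convex body or any convex cone with interior, and the class can be any compact convex set, normalized in the case of cones. No logarithmic factors are lost. The lower bound rests on a new dimension-free inequality for the Gaussian measure of dilates and shifts of non-symmetric convex sets. We evaluate the formula for arbitrary comparison graphs, for boxes and for arbitrary ellipsoids.

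## 1 Introduction

An expert who cannot label an example can often say something about its label: that it exceeds another one, that it lies near a guess, or that labels vary smoothly over a graph. Tulabandhula and Rudin (2014) observed that such statements become linear, polygonal, quadratic and conic constraints on a linear model. They bounded the covering numbers and Rademacher complexities of the resulting classes.

The question behind that work is how much labeled data such knowledge can replace. Complexity bounds leave it open. They are expressed through the coefficients of the constraints, each family of constraints needs its own argument, and they do not limit what other learning algorithms can do. We answer the question for Gaussian features with a single formula. The contributions are as follows.

- We attach to a report an *effective number of labels* $\kappa(\epsilon)$. With $n$ labels of noise variance $\sigma^2$ and a class of local entropy $H$, the minimax accuracy is governed by
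$$H(\epsilon)\asymp \frac{n\epsilon^2}{\epsilon^2+\sigma^2}+\kappa(\epsilon).$$
Theorem 1 gives both directions. Its lower bound, which holds for all estimators, is the main result.
- We show that labels and side knowledge have no synergy beyond constant factors (Corollary 1).
- We prove the Gaussian inequality behind the lower bound (Theorem 2).
- We show that for polygonal knowledge, $\kappa$ counts active constraints (Proposition 2). We compute it for comparisons, boxes and quadratic constraints (Theorem 3).

### Motivating examples

Suppose an expert compares the labels at the two ends of each edge of a graph on $m$ examples. The answers are dependent, and transitivity implies further comparisons. Nevertheless, their value depends only on the degrees. It is of order $\sum_v\min\{1,\epsilon\deg v\}$ noiseless labels.

Suppose instead that the expert guesses all $m$ labels. A guarantee that each guess is within $\tau$ is worth $m\min\{1,\epsilon/\tau\}$ labels. A guarantee that the root mean square error is at most $\tau$ is worth only $m\min\{1,\epsilon^2/\tau^2\}$.

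## 2 Convex Bodies and Cones as Side Knowledge

The unknown coefficient vector $\beta$ lies in a known compact convex set $B\subset\mathbb R^p$. The rows of $X_L\in\mathbb R^{n\times p}$ and $X_U\in\mathbb R^{m\times p}$ are independent standard Gaussian examples. A known covariance can be removed by whitening. We observe
$$y=X_L\beta+\sigma\xi,\qquad \xi\sim N(0,I_n),\quad\sigma>0,$$
with $\xi$ independent of the examples. The labels $\tilde y=X_U\beta$ are hidden. The excess squared loss of an estimate $\hat\beta$ is $\|\hat\beta-\beta\|^2$.

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^m$, $\gamma$ is its law, and $D(c,r)$ is a closed Euclidean ball. The symbols $L,L',L_0,L_1,\dots$ denote universal constants.

A lower bound needs a rule for how reports are chosen, since otherwise an expert could encode $\tilde y$ in the digits of a constraint. We use the standard rule of coarsening at random (Heitjan and Rubin, 1991): a report says that $\tilde y$ lies in a set, and says nothing else.

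**Definition 1.** An *expert* is a measurable family $(C_z)$ of closed convex subsets of $\mathbb R^m$ with nonempty interior, together with a $\sigma$-finite measure $\mu$ such that
$$\int \mathbf 1\{w\in C_z\}\,\mu(dz)=1\quad\text{for almost every }w\in\mathbb R^m.\tag{1}$$
Given all other variables, the report $Z$ has $\mu$-density $\mathbf 1\{\tilde y\in C_z\}$. The learner sees $(X_L,y,X_U,Z)$.

We consider experts of the following two kinds.

### 2.1 Assumptions leading to convex bodies

An expert is **shift-invariant** if (1) holds for every $w$ and the law of $C_Z-w$ given $\tilde y=w$ does not depend on $w$. For such an expert, put $\Theta=\mathbb R^p$ and define the *slack set* $K=C_Z-\tilde y$.

Every convex body $S$ gives an example. Take $C_z=z+S$ and $\mu(dz)=dz/\mathrm{vol}(S)$. The expert offers a guess $z$ whose error is uniform on $S$. The body can be any intersection of linear, quadratic and conic constraints. The sum of a body and a subspace is handled by taking $z$ orthogonal to the subspace. This includes must-link constraints $|w_i-w_j|\le c_{ij}$ and smoothness constraints $\|\Gamma w\|^2\le c$ on the error $w=\tilde y-z$.

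### 2.2 Assumptions leading to cones

An expert is **scale-free** if every $C_z$ is a cone. Reports of signs, comparisons, or the optimal vertex of a linear program with cost vector $\tilde y$ are of this kind.

Every closed convex cone $C$ with nonempty interior also gives an example. Let $z$ range over orthogonal matrices, put $C_z=zC$, and let $\mu$ be Haar probability measure divided by $\gamma(C)$. Then $Z^TX_U$ is a Gaussian sample conditioned on its labels lying in $C$, and it is independent of $Z$.

Cones say nothing about $\|\beta\|$. For scale-free experts we therefore fix one coefficient and assume that the direction is known within a constant angle:
$$\Theta=\{v:v_1=1\},\qquad B\subset\{(1,b):\|b\|\le 1/2\}.$$
The slack set is now $K=C_Z-\tilde y/\|\beta\|$.

For both kinds, $K$ is a random convex set that contains $0$, and its law does not depend on $\beta$.

## 3 Generalization Bounds

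### 3.1 Definition of complexity measures

**Definition 2 (local entropy).** $H(r)$ is the logarithm of the largest number of points, at mutual distances at least $r/2$, that lie in $B\cap D(c,r)$ for some $c\in B$.

**Definition 3 (effective number of labels).** With $G$ independent of $K$, let
$$\kappa(r)=\mathbb E_G\,\mathrm{dist}^2(G,K/r),\qquad \ell(r)=\frac{nr^2}{r^2+\sigma^2},\qquad I(r)=\ell(r)+\kappa(r).$$

By convexity, $H$ is nonincreasing, while $\kappa$ and $\ell$ are nondecreasing. If $H(r)>0$, then $H(r)\ge\log2$. If $H(r)=0$, then $\mathrm{diam}\,B<r/2$ and there is nothing to learn at accuracy $r$. The quantity $\kappa(r)\in[0,m]$ is random through $K$. Independent reports on separate examples form a single report of the same kind, and their values of $\kappa$ add.

### 3.2 Matching bounds

**Theorem 1.** *There is a universal constant $L$ such that the following holds for every class and every expert of either kind in Section 2, every $n\ge0$ and $\sigma>0$, every $u\ge1$, and every $\epsilon$ with $H(\epsilon)>0$.*

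*(a) There is an estimator such that, for all $\beta\in B$,*
$$\mathbb P_\beta\big(\|\hat\beta-\beta\|>32\epsilon\big)\le \mathbb P\big(I(\epsilon)<L(H(\epsilon)+u)\big)+e^{-u}.$$

*(b) Every estimator satisfies*
$$\sup_{\beta\in B}\mathbb P_\beta\Big(\|\hat\beta-\beta\|\ge \epsilon\, e^{-L(1+u/H(\epsilon))}\Big)\ge \mathbb P\big(I(\epsilon)\le H(\epsilon)/L\big)-e^{-u}.$$

*Intuition:* A hypothesis at distance $\epsilon$ from the truth perturbs the hidden labels by about $\epsilon G$. If the report were very thin in $k$ directions and free in the others, then $\kappa$ would be about $k$, and the report would amount to $k$ noiseless labels. The theorem says that every report behaves in this way, with $k=\kappa(\epsilon)$.

*Relation to standard results:* Without an expert, this is the familiar local entropy equation, which Mendelson (2017) established for symmetric convex classes. The new content is the term $\kappa$.

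Say that an experiment *achieves accuracy $r$* if some estimator has error at most $r$ with probability at least $0.9$ for all $\beta\in B$.

**Corollary 1.** *There is a universal constant $L'$ such that the following holds whenever $H(\epsilon)>0$.*

*(i) Let $T$ be the least number of independent copies of $I(\epsilon)$ whose sum is at least $H(\epsilon)$ with probability at least $1/2$. Then $L'T$ repetitions of the experiment achieve accuracy $32\epsilon$. Fewer than $T/L'$ repetitions do not achieve accuracy $\epsilon/L'$.*

*(ii) Suppose $n$ labels and one report together achieve accuracy $\epsilon/L'$. Then either $L'n$ labels alone, or $L'$ independent reports alone, achieve accuracy $32\epsilon$.*

The estimator in Theorem 1 searches over nets, and we do not claim that it is efficient. A convex program suffices when $H(\epsilon)$ is of order $p$, as happens when $B$ contains an $\epsilon$-ball of $\Theta$. Define
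$$F_r(v)=\frac{\|y-X_Lv\|^2}{r^2+\sigma^2}+\frac{\mathrm{dist}^2(X_Uv,C_Z)}{r^2}.$$

**Proposition 1.** *A minimizer of $F_{32\epsilon}$ over $B$ has error at most $64\epsilon$, except with probability at most $\mathbb P(I(\epsilon)<L(p+u))+e^{-u}$.*

### 3.3 An inequality for Gaussian measure

**Theorem 2.** *Let $A\subset\mathbb R^m$ be closed and convex, with $0\in A$ and nonempty interior. Put $k=\mathbb E\,\mathrm{dist}^2(G,A/7)$. For all $a\ge1$ and $w\in\mathbb R^m$,*
$$\log\frac{\gamma(aA)}{\gamma(A-w)}\le 7k\log(3a)+2\,\mathrm{dist}^2(w,A/3).$$

*Intuition:* A set that is thin in $k$ directions gains a factor $a^k$ under dilation. The theorem shows that mean squared distance controls this exponent for every convex set containing the origin, however small its measure is.

*Relation to standard results:* The elementary bound is $\gamma(aA)\le a^m\gamma(A)$. Theorem 2 replaces the dimension by a multiple of $k$. Gaussian concentration works in the opposite direction: it shows that a large distance forces a small measure.

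### 3.4 Results with polygonal and quadratic constraints

**Proposition 2.** *Suppose $K$ is a polyhedron. Let $\nu(r)$ be the expectation, over $G$, of the rank of the constraints that are active at the projection of $rG$ onto $K$. Then*
$$\kappa(r)\le\nu(r)\le2\kappa(2r).$$

*Intuition:* Perturb the true labels and project back onto the report. Each linearly independent constraint that becomes active is worth one noiseless label. In particular, $V$ linear constraints have $\kappa\le V$.

Write $\kappa(r)\approx d$ if, for each $\eta\in(0,1)$, there is a constant $L_\eta$ depending only on $\eta$ such that
$$\mathbb P\big(d/L_\eta\le\kappa(r)\le L_\eta d\big)\ge1-\eta\quad\text{whenever } d\ge L_\eta.$$

**Theorem 3.**

*(i) (Posets.) If the expert compares the labels along every edge of a fixed simple graph on the $m$ examples, then*
$$\kappa(r)\approx\sum_v\min\{1,r\deg v\}.$$

*(ii) (Boxes.) If $S=[-\tau,\tau]^m$, then $\kappa(r)\approx m\min\{1,r/\tau\}$.*

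*(iii) (Quadratic constraints.) If $S=\{w:\|\Gamma w\|^2\le c\}$ and $\Gamma^T\Gamma$ has nonzero eigenvalues $\lambda_1,\dots,\lambda_q$, then*
$$\kappa(r)\approx\sum_{i=1}^q\frac{r^2q\lambda_i}{c+r^2q\lambda_i}.$$

*Intuition:* By (i), an example that has been compared with $1/\epsilon$ others is as useful as one with a noiseless label. By (iii), an energy, smoothness or graph Laplacian constraint acts like $q$ labels with noise variances $c/(q\lambda_i)$.

*Relation to standard results:* Take $n=0$, $H\asymp p$ with $p$ large, and $m$ at least a large multiple of $p$. A box gives accuracy $\tau p/m$, the known rate for consistent reconstruction (Powell and Whitehouse, 2016). A ball of the same circumradius gives $\tau\sqrt{p/m}$. A $\Delta$-regular comparison graph gives $p/(m\Delta)$. For the complete graph, this agrees with the $m^{-4}$ decay of squared error that Nguyen et al. (2011) observed in simulations.

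## 4 Related Work

The constraint families come from Tulabandhula and Rudin (2014). Their bounds allow arbitrary unlabeled examples and general Lipschitz losses. We assume Gaussian examples and a well-specified model, and in return obtain bounds that no learner can improve beyond constants. The duality step in the proof of Theorem 3(iii) is in the spirit of theirs.

Local entropy as a measure of statistical difficulty goes back to Le Cam (1973), Birgé (1983), and Yang and Barron (1999). Mendelson (2017) treats labeled data under subgaussian design. Neykov (2023) treats all bounded convex sets in the Gaussian sequence model. Our refinement over successive nets follows this line of work. The usual lower bounds compare nearby parameters in Kullback–Leibler divergence. For a report, that divergence is typically infinite, because the likelihood is an indicator. A report also need not split into independent observations.

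Fotakis et al. (2021) and Kalavasis et al. (2026) study estimation from independent observations coarsened by convex partitions, with an emphasis on identifiability and efficient algorithms. Particular coordinatewise reports have a large literature, including signs (Jacques et al., 2013) and bounded errors (Powell and Whitehouse, 2016). We know of no earlier matching bounds for a general convex report on the whole label vector, even when the class is a ball.

Gaussian squared distance is known to govern when a random subspace misses a convex set (Gordon, 1988; Chandrasekaran et al., 2012; Amelunxen et al., 2014). Those results describe feasible sets and particular convex programs. Theorem 1(b) shows that the same quantity limits all estimators. Its self-similar prior is inspired by the potential-theoretic proof of Marstrand's projection theorem (Kaufman, 1968). The comparison with a reference density is a standard device (Haussler and Opper, 1997; Yang and Barron, 1999).

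Gaussian measures of dilates of symmetric convex sets are studied by Cordero-Erausquin et al. (2004), Latała and Oleszkiewicz (2005), and Mourtada (2026). Slack sets are generally not symmetric, even when the reported body is, because the true labels lie near its boundary. Apart from standard concentration inequalities, the one external result we need is the following.

**Theorem 4 (Hargé, 2004).** *If the law of $V$ has a log-concave density with respect to $\gamma$, then $\mathbb Ef(V-\mathbb EV)\le\mathbb Ef(G)$ for every convex $f:\mathbb R^m\to\mathbb R$.*

## 5 Proofs

### 5.1 Two lemmas

Fix $\beta\in B$ and $v\in\Theta$, and put $h=\|v-\beta\|$. For a scale-free expert assume $h\le1$, which is automatic when $v\in B$. We take $h>0$, since the estimates we use are trivial at $v=\beta$.

**Lemma 1.** *There are deterministic numbers $\alpha\in[1/2,2]$ and $\omega\in[h/2,h]$, and a standard Gaussian vector $G$ independent of $(K,X_L,\xi)$, such that*
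$$C_Z-X_Uv=\alpha K-\omega G.$$

*Proof.* For a shift-invariant expert, $K$ is independent of $X_U$. Take $\alpha=1$, $\omega=h$ and $G=X_U(v-\beta)/h$.

For a scale-free expert, write $v=\alpha\beta/\|\beta\|+v_\perp$ with $v_\perp\perp\beta$, and put $\omega=\|v_\perp\|$. The first coordinate of $v-\beta$ is zero, so $|\langle v-\beta,\beta\rangle|/\|\beta\|\le h/\sqrt5$. Together with $1\le\|\beta\|\le\sqrt5/2$, this gives the stated ranges. The vector $G=X_Uv_\perp/\omega$ is independent of $(\tilde y,Z)$. Since $C_Z$ is a cone, $C_Z-\alpha\tilde y/\|\beta\|=\alpha K$. ∎

We record two concentration estimates. Let $s\ge1$ and $h\le3r$. With $g=X_L(v-\beta)/h$,
$$\|y-X_Lv\|^2-\sigma^2\|\xi\|^2=h^2\|g\|^2-2\sigma h\langle g,\xi\rangle.$$
By Bernstein's inequality, $|\|g\|^2-n|$ and $|\langle g,\xi\rangle|$ are at most a constant times $\sqrt{ns}+s$, except with probability $4e^{-s}$. Also $(h^2+2\sigma h)/(r^2+\sigma^2)\le 11r/\sqrt{r^2+\sigma^2}$. Hence, except with that probability,
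$$\left|\frac{\|y-X_Lv\|^2-\sigma^2\|\xi\|^2}{r^2+\sigma^2}-\frac{h^2}{r^2}\ell(r)\right|\le L_0\big(\sqrt{\ell(r)s}+s\big).\tag{2}$$

By Lemma 1, $\mathrm{dist}(X_Uv,C_Z)=\omega\,\mathrm{dist}(G,K/t)$, where $t=\omega/\alpha\in[h/4,2h]$. Given $K$, the last distance is $1$-Lipschitz in $G$. Its variance is at most $1$, so its mean is within $1$ of $\sqrt{\kappa(t)}$. By Gaussian concentration, except with probability $2e^{-s}$,
$$\big|\mathrm{dist}(X_Uv,C_Z)-\omega\sqrt{\kappa(t)}\big|\le3\omega\sqrt s.\tag{3}$$

Call $v$ *$r$-near* if $h\le r/16$, and *$r$-far* if $r/2<h\le3r$.

**Lemma 2.** *Let $r\ge8\epsilon$, let $v$ be $r$-near, and let $v'$ be $r$-far. If (2) and (3) hold for both points and $I(\epsilon)\ge L_1s$, then $F_r(v)<F_r(v')$.*

*Proof.* Write $\kappa=\kappa(r/8)$ and $\ell=\ell(r)$. For $v$ we have $t\le r/8$ and $\omega/r\le1/16$. For $v'$ we have $t\ge r/8$ and $\omega/r\ge1/4$. Therefore
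$$F_r(v')-F_r(v)\ge\Big(\frac14-\frac1{256}\Big)\ell+\frac{\kappa/2-9s}{16}-\frac{2\kappa+18s}{256}-2L_0(\sqrt{\ell s}+s).$$
Since $\kappa+\ell\ge I(\epsilon)\ge L_1s$, this is positive when $L_1$ is large enough. ∎

### 5.2 Proof of Theorem 1(a)

Put $H=H(\epsilon)$, $k=\lfloor H/\log2\rfloor+1$ and $\delta=(k+1)\epsilon$. We first locate $\beta$ within $65\delta$ and then refine. The first stage keeps the number of scales independent of $\mathrm{diam}\,B$.

We work on the event that $I(\epsilon)\ge L_1s$ and that (2) and (3) hold for the deterministic points listed below. The value of $s$ is chosen at the end.

**A flat close to the class.** We claim that $B$ lies within $\delta$ of an affine subspace $E\subset\Theta$ of dimension less than $k$. This is clear if $\dim B<k$. Otherwise take a $k$-simplex of maximal volume in $B$, with heights $h_0,\dots,h_k$. Its inradius is $(\sum_i1/h_i)^{-1}$.

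The inradius is less than $\epsilon$, because a $k$-dimensional ball of radius $\epsilon$ contains $2^k>e^H$ points at mutual distances at least $\epsilon/2$. So some $h_i$ is less than $\delta$. By maximality of the volume, every point of $B$ is within $h_i$ of the affine hull $E$ of the corresponding facet.

**A first estimate.** If $\mathrm{diam}\,B\le65\delta$, let $c_0$ be any point of $B$. Otherwise put $r=32\delta$. Let $c$ minimize $F_r$ over the orthogonal projection of $B$ onto $E$, and let $c_0$ be the projection of $c$ onto $B$.

Let $\beta_0$ be the projection of $\beta$ onto $E$. Choose a $\delta/2$-net $N'$ of $E\cap D(\beta_0,\delta)$ with at most $5^k$ points. Choose a $\delta/4$-net $N''$ of the sphere in $E$ with center $\beta_0$ and radius $r$, with at most $257^k$ points. The points of $N'$ are $r$-near and those of $N''$ are $r$-far. All lie within $33\delta<\mathrm{diam}\,B$ of $\beta$, so Section 5.1 applies to them.

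Put $f=\max_{N'}F_r$. By Lemma 2, $F_r>f$ on $N''$. The convex hull of $N'$ contains $E\cap D(\beta_0,\delta/2)$, so the convex function $F_r$ is at most $f$ on that ball. In particular, $F_r(c)\le F_r(\beta_0)\le f$.

Suppose $\|c-\beta_0\|>2r$. Let $c'$ be the point of the segment $[\beta_0,c]$ at distance $r$ from $\beta_0$. By convexity, $F_r\le f$ on $E\cap D(c',\delta/4)$. This ball contains a point of $N''$, a contradiction. Hence $\|c-\beta_0\|\le64\delta$, and $\|c_0-\beta\|\le65\delta$.

**Refinement.** Put $r_j=65\delta\cdot2^{-j}$. Fix in advance a maximal $r_j/16$-separated subset $N_j$ of $B$. While $r_j\ge32\epsilon$, let $c_{j+1}$ minimize $F_{r_j}$ over $N_j\cap D(c_j,2r_j)$. Output the first $c_j$ with $r_j<32\epsilon$.

If $\|c_j-\beta\|\le r_j$, then all candidates lie in $N_j\cap D(\beta,3r_j)$, and one of them is $r_j$-near. By Lemma 2, the minimizer is not $r_j$-far, so $\|c_{j+1}-\beta\|\le r_{j+1}$. The output therefore has error at most $32\epsilon$.

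**The union bound.** For $r\ge\epsilon$, the part of $B$ in an $r$-ball centered in $B$ is covered by $e^H$ balls of radius $r/2$ centered in $B$. Eight applications cover $B\cap D(\beta,4r_j)$ by $e^{8H}$ balls of radius $r_j/64$. Each contains at most one point of $N_j$.

There are at most $k+3$ refinement steps. So we need (2) and (3) for at most
$$J=5^k+257^k+(k+3)e^{8H}$$
deterministic pairs $(v,r)$. Take $s=u+\log(6J)$, which is at most a constant times $H+u$. All these estimates then hold except with probability $e^{-u}$. ∎

### 5.3 Proof of Theorem 1(b)

Write $H,\kappa,I$ for the values at $\epsilon$. Put $s=u+3$ and $\mathcal E=\{126I\le H\}$. The major steps are these.

- We construct a prior whose random digits supply entropy $H$ at every scale below $\epsilon$.
- Theorem 2 shows that the mean likelihood grows by at most $e^{O(I)}$ per scale as we approach the truth.
- A second use of Theorem 2 bounds the total likelihood from below. It follows that the true leading digits have small posterior probability.

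**The prior.** Let $M=e^H$. Choose $c\in B$ and vectors $b_1,\dots,b_M$ with $c+\epsilon b_i\in B$, $\|b_i\|\le1$, and $\|b_i-b_j\|\ge1/2$ for $i\ne j$. Put $\rho=\epsilon/14$. Let $\pi$ be the law of
$$\beta=c+\rho\sum_{j\ge1}8^{-j}b_{i_j},$$
where the digits $i_j$ are independent and uniform on $\{1,\dots,M\}$. Then $\beta\in B$ by convexity and compactness, and $\|\beta-c\|\le\rho/7$. If two digit sequences first differ at position $j$, the distance $h$ between their points satisfies
$$\rho8^{-j}/5\le\rho8^{-j}(1/2-2/7)\le h\le\rho.\tag{4}$$

Let $\phi_r$ be the density of $N(0,(\sigma^2+r^2)I_n)$. Given the examples, the likelihood is
$$\Lambda(v)=\phi_0(y-X_Lv)\,\mathbf 1\{X_Uv\in C_Z\}.$$
Put $P=\int\Lambda\,d\pi$. For $d\ge1$, let $P_d$ be the same integral over the points whose first $d$ digits agree with those of $\beta$. The posterior probability of the true first $d$ digits is $P_d/P$.

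Set $A=K/(2\rho)$ and $W=\phi_\rho(\sigma\xi)\gamma(A)>0$. Note that $\mathbb E_G\mathrm{dist}^2(G,A/7)=\kappa$.

**An upper bound on $P_d$.** Condition on $\mathcal G=(\beta,K,\xi)$. Fix $v$ with $0<h=\|v-\beta\|\le\rho$. Gaussian convolution and Lemma 1 give
$$\mathbb E[\Lambda(v)\mid\mathcal G]=\phi_h(\sigma\xi)\,\gamma(\alpha K/\omega)\le\phi_h(\sigma\xi)\,\gamma\big((8\rho/h)A\big).$$
For the first factor,
$$\frac{\phi_h(\sigma\xi)}{\phi_\rho(\sigma\xi)}\le\Big(\frac{\sigma^2+\rho^2}{\sigma^2+h^2}\Big)^{n/2}=\exp\int_h^\rho\ell(r)\frac{dr}r\le(\rho/h)^{\ell(\epsilon)}.$$
Apply Theorem 2 with $w=0$ to the second factor. We obtain
$$\mathbb E[\Lambda(v)\mid\mathcal G]\le W(24\rho/h)^{7I}.$$

The points that share exactly $j\ge1$ leading digits with $\beta$ have prior mass at most $e^{-jH}$. By (4), they satisfy $24\rho/h\le960\cdot8^j\le e^{9j}$. The prior has no atoms. Hence, on the $\mathcal G$-measurable event $\mathcal E$,
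$$\mathbb E[P_d\mid\mathcal G]\le W\sum_{j\ge d}e^{-jH+63jI}\le4We^{-dH/2},$$
where we used $H\ge\log2$. By Markov's inequality, outside an event of probability $e^{-s}$, the event $\mathcal E$ implies
$$P_d\le4We^{s-dH/2}.\tag{5}$$

**A lower bound on $P$.** Given the examples, $P$ is the density of $(y,Z)$ with respect to the product of Lebesgue measure and $\mu$. By (1) and Fubini's theorem,
$$Q=\phi_\rho(y-X_Lc)\,\gamma\big((C_Z-X_Uc)/\rho\big)$$
is also a probability density with respect to that measure. Therefore
$$\mathbb P(P\le e^{-s}Q)\le e^{-s}.\tag{6}$$

Apply Lemma 1 with $v=c$. It shows that $(C_Z-X_Uc)/\rho\supset A-w$, where $w=(\omega/\rho)G$ and $\omega/\rho\le1/7$. By Gaussian concentration, except with probability $e^{-s}$,
$$\mathrm{dist}(w,A/3)\le\mathrm{dist}(G,A/7)\le\sqrt\kappa+\sqrt{2s}.$$
Theorem 2 with $a=1$ then gives $\gamma(A-w)\ge\gamma(A)e^{-12\kappa-8s}$.

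Next use (2) with $v=c$ and $r=\rho$. Except with probability $4e^{-s}$, it bounds $\log[\phi_\rho(\sigma\xi)/\phi_\rho(y-X_Lc)]$ by a constant times $\ell(\rho)+s$. So, except with probability $5e^{-s}$,
$$Q\ge We^{-L_2(I+s)}.\tag{7}$$

**From the posterior to the error.** Combine (5), (6) and (7). Outside an event of probability $7e^{-s}$, the event $\mathcal E$ implies
$$P_d/P\le4\exp\big(2s+L_2(I+s)-dH/2\big).$$
Choose $d=\lceil L_3(1+s/H)\rceil$, with $L_3$ large enough that the right side is at most $e^{-s}$ on $\mathcal E$.

Consider any guess of the first $d$ digits. Conditioning on the data shows that, with probability at most $e^{-s}$, the guess is both correct and has posterior probability at most $e^{-s}$. Thus the guess is wrong with probability at least
$$\mathbb P(\mathcal E)-8e^{-s}\ge\mathbb P(\mathcal E)-e^{-u}.$$

By (4), an estimate with error below $\rho8^{-d}/10$ identifies those digits, by rounding to the nearest point in the support of $\pi$. Finally, $\rho8^{-d}/10\ge\epsilon e^{-L(1+u/H)}$ for a universal $L\ge126$. The supremum over $\beta$ is at least the average under $\pi$, which proves the claim. ∎

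### 5.4 Proofs of Corollary 1 and Proposition 1

Take $u=3$ in Theorem 1, and recall that $H\ge\log2$. We get two implications.

- If $\mathbb P(I\ge6LH)\ge0.95$, then accuracy $32\epsilon$ is achieved.
- If accuracy $e^{-6L}\epsilon$ is achieved, then $\mathbb P(I>H/L)\ge1/2$.

Choose an integer $L'\ge e^{6L}$ with the following property. If a nonnegative variable is at least $x$ with probability at least $1/2$, then the sum of $L'$ independent copies is at least $12L^2x$ with probability at least $0.95$.

Since $I$ adds over repetitions, this proves (i). Under the hypothesis of (ii), either $\ell(\epsilon)\ge H/(2L)$, or $\kappa(\epsilon)\ge H/(2L)$ with probability at least $1/2$. Repeating the corresponding source $L'$ times proves (ii).

For Proposition 1, repeat the analysis of the first estimate in Section 5.2 with $E=\Theta$, $\delta=\epsilon$, $\beta_0=\beta$ and $k=p$. We may assume $\mathrm{diam}\,B>64\epsilon$. The union bound involves $5^p+257^p$ points, and the conclusion is $\|c-\beta\|\le64\epsilon$. ∎

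### 5.5 Proof of Theorem 2

We map $aA$ into $A-w$ by a map that contracts only about $k$ directions.

**The map.** Let $\Pi$ be the projection onto $A/3$, and put
$$\psi(x)=\tfrac12\mathrm{dist}^2(x,A/3),\qquad e(x)=\nabla\psi(x)=x-\Pi(x).$$
The function $\psi$ is convex and $e$ is $1$-Lipschitz. Hence $\bar\psi(x)=\mathbb E\psi(x+G)$ is smooth, with $0\preceq\nabla^2\bar\psi\preceq I_m$. Its gradient $\bar e$ satisfies
$$x-\bar e(x)=\mathbb E\,\Pi(x+G)\in A/3.$$

Let $V$ have law $\gamma$ conditioned on $aA$. Put $b=\mathbb EV$, $U=V-b$ and $\eta=1/(3a)$. Define
$$T(x)=\eta x+(1-\eta)\big(x-b-\bar e(x-b)\big)-e(w).$$
For $x\in aA$, the point $T(x)+w$ is the sum of $\eta x$, $(1-\eta)(x-b-\bar e(x-b))$ and $\Pi(w)$. Each of these lies in $A/3$. So $T(aA)\subset A-w$.

Also,
$$\nabla T(x)=I_m-(1-\eta)\nabla^2\bar\psi(x-b)\succeq\eta I_m,$$
so $T$ is injective. A change of variables and Jensen's inequality give
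$$\log\frac{\gamma(aA)}{\gamma(A-w)}\le-\mathbb E\log\det\nabla T(V)+\tfrac12\mathbb E\big(\|T(V)\|^2-\|V\|^2\big).\tag{8}$$

**The Jacobian term.** By concavity, $\log(1-(1-\eta)t)\ge t\log\eta$ for $t\in[0,1]$. So the first term in (8) is at most $\log(3a)\,\mathbb E\Delta\bar\psi(U)$. Gaussian integration by parts and convexity give
$$\Delta\bar\psi(x)=\mathbb E\langle G,\nabla\psi(x+G)\rangle\le\mathbb E[\psi(x+2G)-\psi(x+G)]\le\mathbb E\psi(x+2G).$$
The last expression is convex in $x$. By Theorem 4 and $3\sqrt5<7$,
$$\mathbb E\Delta\bar\psi(U)\le\mathbb E\psi(\sqrt5G)\le\tfrac52k.\tag{9}$$

**The density term.** Write $T(V)=U+\eta b-R$, where $R=(1-\eta)\bar e(U)+e(w)$. Since $\mathbb EU=0$ and $\bar e$ is monotone,
$$\mathbb E\langle U,R\rangle=(1-\eta)\,\mathbb E\langle U,\bar e(U)-\bar e(0)\rangle\ge0.$$
Using $2\eta^2\le1$, we get
$$\mathbb E\|T(V)\|^2\le\mathbb E\|U\|^2+2\eta^2\|b\|^2+2\mathbb E\|R\|^2\le\mathbb E\|V\|^2+2\mathbb E\|R\|^2.$$
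Thus no bound on the barycenter $b$ is needed, and hence no symmetry.

By Jensen's inequality, $\|\bar e(x)\|^2\le2\mathbb E\psi(x+G)$. Theorem 4 then gives $\mathbb E\|\bar e(U)\|^2\le2\mathbb E\psi(\sqrt2G)\le2k$. So the second term in (8) is at most
$$\mathbb E\|R\|^2\le4k+2\,\mathrm{dist}^2(w,A/3).$$
Combine this with (9), and use $\frac52\log(3a)+4\le7\log(3a)$. ∎

### 5.6 Proof of Proposition 2

Let $\Pi$ be the projection onto $K/r$, and define $\psi$ and $e$ from this set as in Section 5.5. The map $\Pi$ is piecewise affine. Almost everywhere, its derivative is the orthogonal projection onto the direction space of the smallest face containing $\Pi(x)$. Hence $\mathrm{div}\,e$ equals the rank of the active constraints, as in Meyer and Woodroofe (2000).

Integration by parts gives $\nu(r)=\mathbb E_G\langle G,e(G)\rangle$. Since $0\in K$ and $\psi$ is convex and nonnegative,
$$\|e(G)\|^2\le\langle G,e(G)\rangle\le\psi(2G)=2\,\mathrm{dist}^2\big(G,K/(2r)\big).$$
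Take expectations. ∎

### 5.7 Proof of Theorem 3

In each part, $d$ denotes the claimed value. It suffices to obtain a failure probability bounded by a universal multiple of $\eta$.

**Posets, upper bound.** Here $K=C-Y$, where $Y\sim N(0,I_m)$ and $C$ is the cone of vectors that order every edge as $Y$ does. Call $v$ *crowded* if some neighbor $v'$ satisfies $|Y_v-Y_{v'}|\le r(|G_v|+|G_{v'}|)$. Put $x_v=0$ at crowded vertices and $x_v=G_v$ elsewhere. Then $Y+rx\in C$.

Since $\mathbb P(|Y_v-Y_{v'}|\le t)\le t/\sqrt\pi$, a union bound over neighbors gives
$$\mathbb E\kappa(r)\le\sum_v\mathbb E\big[G_v^2\mathbf 1\{v\text{ crowded}\}\big]\le\sum_v\min\{1,2r\deg v\}\le2d.$$
Markov's inequality finishes this direction.

**Posets, lower bound.** By monotonicity we may assume $r\le1$, and we may discard isolated vertices. Suppose $C$ implies the order of a pair whose labels differ by at most $2r$. The two coordinates of this pair contribute at least $\frac12\mathbb E(G_1-G_2-2)_+^2$ to $\kappa(r)$, and disjoint pairs contribute additively. So it suffices to find a constant multiple of $d$ such disjoint pairs.

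Take a maximum cut $(V_1,V_2)$, with $V_1$ carrying at least half of the sum $d$. Every vertex has at least half of its neighbors across the cut. For each $v\in V_1$, fix $k_v=\lceil\frac12\min\{\deg v,1/r\}\rceil$ neighbors in $V_2$. Then $rk_v\le1$ and $\sum_{v\in V_1}rk_v\ge d/4$.

Choose $R$ with $\mathbb P(|G_1|>R)\le\eta$, and divide the line into half-open cells of length $r$. Let $N_v$ count the cells occupied by those of the $k_v$ neighbor labels that lie in $[-R,R]$.

With probability at least $1-2\eta$, at least half of the $k_v$ labels lie in $[-R,R]$. The number of ordered pairs of them sharing a cell, including the diagonal, has mean at most $2k_v$. So it is at most $2k_v/\eta$ with probability at least $1-\eta$. By Cauchy–Schwarz, $N_v\ge\eta k_v/8$ with probability at least $1-3\eta$. Apply Markov's inequality to the total weight $\sum k_v$ of the vertices where this fails. With probability at least $1-6\eta$,
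$$\sum_{v\in V_1}rN_v\ge\eta d/64.$$

Condition on labels in $V_2$ for which this holds. For each $v\in V_1$, select at least $N_v/3$ neighbors whose labels lie in $[-R,R]$ and are more than $2r$ apart. Attach $v$ to a selected neighbor if $Y_v$ is within $r$ of its label. This produces disjoint stars.

On $[-R-1,R+1]$ the normal density lies between some $b=b(\eta)>0$ and $1$. So the vertices are attached independently, with probabilities at least $2brN_v/3$. Given the attachments, the leaves fall above or below their centers independently, and each side has probability at least $b/2$.

In a star with one leaf, pair the leaf with the center. In a larger star, pair up as many leaves as possible. The number of pairs is at least a third of the number of leaves. Two leaves on opposite sides of their center are ordered by transitivity. Thus each pair is usable, independently, with probability at least $b^2/2$. Two Chernoff bounds complete the proof when $d\ge L_\eta$.

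**Boxes.** Here $\kappa(r)$ is a sum of $m$ independent variables in $[0,1]$. Each has mean
$$\frac r\tau\int_0^{2\tau/r}\mathbb E(G_1-t)_+^2\,dt\asymp\min\{1,r/\tau\}.$$
Apply a Chernoff bound.

**Quadratic constraints, lower bound.** Rotate to an eigenbasis and discard the kernel of $\Gamma$. Put $\theta_i=r\sqrt{q\lambda_i/c}$ and $w_i=\theta_i^2/(1+\theta_i^2)$, so that $d=\sum_iw_i$. Then
$$K/r=\Big\{x:\sum_i(V_i+\theta_ix_i)^2\le q\Big\},$$
where $V$ is uniform on the ball of radius $\sqrt q$ in $\mathbb R^q$. We have $\mathbb EV_i^2=q/(q+2)$ and $\mathbb EV_i^4\le3$, and the $V_i^2$ are negatively correlated. The slack $\zeta=q-\|V\|^2$ has mean at most $2$.

Weak duality with multiplier $\eta\in(0,1)$ gives
$$\mathrm{dist}^2(G,K/r)\ge\sum_i\frac{\eta(V_i+\theta_iG_i)^2}{1+\eta\theta_i^2}-\eta q.$$
Averaging over $G$ yields
$$\kappa(r)\ge\sum_i\frac{\eta\theta_i^2}{1+\eta\theta_i^2}(1-\eta V_i^2)-\eta\zeta.$$
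The weights in this sum are at least $\eta w_i$. By Markov's inequality, the sum is at least half the total weight except with probability $2\eta$, and $\zeta\le d/4$ except with probability $8/d$. Outside these events, $\kappa(r)\ge\eta d/4$.

**Quadratic constraints, upper bound.** Take $x_i=(G_i-\theta_iV_i)/(1+\theta_i^2)$. Then $\mathbb E\|x-G\|^2\le d$. The point $x$ lies in $K/r$ whenever $\Xi=\sum_i(V_i+\theta_ix_i)^2-\|V\|^2$ is at most $0$. Expanding,
$$\Xi=-\sum_iw_i(2-w_i)V_i^2+\sum_i2\theta_i(1-w_i)^2V_iG_i+\sum_iw_i(1-w_i)G_i^2.$$
For $d\ge4$ we have $q\ge4$, which gives $\mathbb E\Xi\le-d/3$. The three sums are uncorrelated, with variances at most $12d$, $4d$ and $2d$. Hence $\mathbb P(\Xi>0)\le162/d$, and
$$\mathbb P\big(\mathrm{dist}^2(G,K/r)>d/\eta\big)\le\eta+162/d.$$
So, except with probability $2\eta+324/d$ over $V$, the distance has a conditional median at most $\sqrt{d/\eta}$. Its conditional variance is at most $1$. Therefore $\sqrt{\kappa(r)}\le\sqrt{d/\eta}+2$. ∎

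## 6 Conclusion

For Gaussian features, the value of convex side knowledge is described by one quantity: how far a small random perturbation of the true labels falls from the reported set. This quantity adds to the contribution of the labeled data, and it interacts with the hypothesis class only through local entropy. Linear, polygonal, quadratic and conic constraints are all covered by the same formula.

Our proofs use Gaussian examples, truthful reports, and invariance of the expert under shifts or scaling. Whether a similar formula holds without these assumptions, or for non-convex knowledge such as cannot-link constraints, remains open.

## References

D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

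V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 214, 2004.

D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Efficient algorithms for learning from coarse labels. *Conference on Learning Theory*, 2021.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130, 2004.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25, 1997.

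D. Heitjan and D. Rubin. Ignorability and coarse data. *Annals of Statistics*, 19, 1991.

L. Jacques, J. Laska, P. Boufounos and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory*, 59, 2013.

A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou and Z. Zhu. Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341, 2026.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

R. Latała and K. Oleszkiewicz. Small ball probability estimates in terms of width. *Studia Mathematica*, 169, 2005.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

S. Mendelson. "Local" vs. "global" parameters: breaking the Gaussian complexity barrier. *Annals of Statistics*, 45, 2017.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28, 2000.

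J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.

M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 69, 2023.

H. Q. Nguyen, V. K. Goyal and L. R. Varshney. Frame permutation quantization. *Applied and Computational Harmonic Analysis*, 31, 2011.

A. Powell and J. T. Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. *Foundations of Computational Mathematics*, 16, 2016.

T. Tulabandhula and C. Rudin. Generalization bounds for learning with linear, polygonal, quadratic and conic side knowledge. arXiv:1405.7764, 2014.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.
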